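# Monotone finite-state approximations of discounted Markov decision processes: a sharp barrier for preset and for convex schemes

Claude

*Autonomous unpublished manuscript*

We study how accurately the optimal value at one state of a denumerable, discounted Markov decision process can be found from $N$ pieces of information about its rewards. There are at most $k$ actions per state, where $k\ge 2$. The rewards may be unbounded, but obey a weighted bound with effective discount factor $\gamma<1$. We consider two classes of randomized schemes which are monotone in the rewards: those using $N$ linear functionals selected in advance, and those which are convex and read $N$ adaptively selected rewards. For both classes the best error, in the worst case over models, is $\exp(-\sqrt{\ln(1/\gamma)\ln N})$ up to powers of $\ln N$. Thus neither class can guarantee an algebraic rate. We also construct a monotone scheme, adaptive and not convex, which does have an algebraic rate.

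## 1. Introduction and summary

This paper is concerned with the limits of finite-state approximation for denumerable state, discounted Markov decision processes (MDP's).

Truncation methods go back to Fox [7] and White [20]. Cavazos-Cadena [2], [3] treated unbounded rewards and unknown parameters. Two features are basic in [3]: the operators are monotone, and the finite sets of states are selected before the parameter is known. The error bounds given there depend on the tails of the transition law, and estimation of the error is singled out as an important problem. We determine the best bound that any method with these two features can guarantee.

Let $(S,A,p,r,\beta)$ be an MDP with denumerable state space $S$, admissible action sets $A(x)$, transition probabilities $p(x,y,a)$ and discount factor $0<\beta<1$. Put $K:=\{(x,a)\mid x\in S,\ a\in A(x)\}$. We work under the condition of Wessels [19].

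ASSUMPTION 1.1. Every $A(x)$ has at most $k$ elements. There are $w:S\to(0,\infty)$ and $\alpha\ge1$ such that $\gamma:=\alpha\beta<1$ and
$$\sum_y p(x,y,a)w(y)\le\alpha w(x),\qquad (x,a)\in K .$$

The unknown parameter is the reward function itself, which ranges over
$$\Theta:=\{r:K\to\mathbf R\mid |r(x,a)|\le w(x)\}.$$
We write $v^*(r)(x)$ for the optimal total expected discounted reward, and fix an initial state $x_0$.

DEFINITION 1.1. (i) A **scheme** is a random function $\Phi=\Phi_\omega:\Theta\to\mathbf R$. It may depend in any way on $p,w,\beta$ and $x_0$. Its **error** is
$$e(\Phi):=\sup_{r\in\Theta}E|\Phi(r)-v^*(r)(x_0)|\,/\,w(x_0).$$
The scheme is **monotone** if $r\le r'$ implies $\Phi_\omega(r)\le\Phi_\omega(r')$ for every $\omega$. It is **convex** if every $\Phi_\omega$ is convex.

(ii) $\mathscr P_N$ is the class of **preset** monotone schemes of size $N$: for each $\omega$ there are $N$ linear functionals such that $\Phi_\omega(r)$ depends on $r$ only through their values.

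(iii) $\mathscr C_N$ is the class of monotone convex schemes with the following property. There are finite sets $I(\omega,r)\subset K$, with $E|I(\omega,r)|\le N$ for every $r$, such that $\Phi_\omega(r')\ge\Phi_\omega(r)$ whenever $r'=r$ on $I(\omega,r)$.

Both $\Phi_\omega(r)$ and $|I(\omega,r)|$ are supposed to be jointly measurable.

REMARK 1.1. Take any finite MDP with $N$ state-action pairs, whose transition law does not depend on $r$ and whose rewards are fixed nonnegative combinations of the values of $r$, plus constants. Its value belongs to $\mathscr P_N$. This covers truncation, redirection of lost probability, aggregation, and scenario trees or lattices with any sampling rule and any nonnegative weights. The scheme of [3], with finite sets, a fixed seed and exact estimates, is also preset and monotone.

The property in (iii) holds if $\Phi_\omega(r)$ is evaluated by a sequential search which reads $N$ rewards on average. So $\mathscr C_N$ allows approximating MDP's of unlimited size, of which only a part, depending on $r$, is examined.

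We consider two problems:

(A) to find the best error that can be guaranteed in $\mathscr P_N$ and in $\mathscr C_N$;

(B) to decide whether some monotone scheme has an algebraic rate of convergence.

Put
$$\mathscr E_N:=\exp\Big(-\sqrt{\ln(1/\gamma)\,\ln N}\Big).$$
Every model satisfying Assumption 1.1 has a scheme in $\mathscr P_N\cap\mathscr C_N$ with error $O((\ln N)^{1/2}\mathscr E_N)$ (Theorem 4.1). Our main result, Theorem 4.2, gives a single model with two actions in which every scheme in $\mathscr P_N\cup\mathscr C_N$ has error at least of order $(\ln N)^{-5}\mathscr E_N$. In either class, the size needed for accuracy $\varepsilon$ in the worst case is therefore
$$\exp\Big((1+o(1))\,\frac{\ln^2(1/\varepsilon)}{\ln(1/\gamma)}\Big).$$
The answer to (B) is nevertheless affirmative (Theorem 5.1).

The scheme in Theorem 4.1 is the sparse sampling method of Kearns, Mansour and Ng [10]; we only track its constants. Their lower bound is polynomial in $1/\varepsilon$. For unrestricted algorithms no superpolynomial bound is possible, since the multilevel method of Beck, Jentzen, Kleinberg and Kruse [1] has polynomial cost; see also [9] and [17]. That method selects its states in advance, but it subtracts estimates. Hence Theorem 4.2 cannot be proved by showing that the scheme lacks information. We compare reward functions by order instead.

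For finite horizons, Shapiro and Nemirovski [16] pointed out the rapid growth of sampled scenario trees, and Reaiche [13] proved a lower bound for that particular method. The bounds in [4] and [15] concern deterministic discretizations under continuity assumptions. In spirit, Theorem 4.2 resembles Godunov's order barrier for monotone difference schemes [8].

Section 2 contains three probabilistic lemmas. The lower bound is proved for a finite tree in section 3, and problems (A) and (B) are solved in sections 4 and 5.

## 2. Preliminaries

REMARK 2.1. Put $B:=1/(1-\gamma)$. Under Assumption 1.1, $v^*(r)$ satisfies the optimality equation and $|v^*(r)|\le Bw$ ([3], Theorem 2.1). Replace $r$ by $r/w$, $\beta$ by $\gamma$, and $p(x,y,a)$ by $p(x,y,a)w(y)/(\alpha w(x))$. Send the missing probability to an absorbing state with reward zero. Then $v^*/w$ satisfies the new optimality equation. Thus, when constructing schemes, we may suppose that $|r|\le1$, that $|v^*|\le B$, and that the discount factor is $\gamma$.

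We write $\|\cdot\|$ for the Euclidean norm. Besides the inequalities of Hoeffding, Paley–Zygmund and Poincaré (for Gaussian measure), we use two known results.

**Lewis' lemma** [12]. *If $E$ is a subspace of $\mathbf R^D$ of dimension $n\ge 1$, there are numbers $\lambda_j\ge0$ and unit vectors $u_j\in\mathbf R^n$, $1\le j\le D$, such that $\sum_j\lambda_ju_ju_j^T$ is the identity and $E=\{(\lambda_j\langle u_j,y\rangle)_j\mid y\in\mathbf R^n\}$.*

**Sudakov's inequality** ([11], Theorem 3.18). *There is a universal $\kappa_0>0$ such that, if $t_1,\dots,t_m$ have mutual distances at least $u$ and $\xi$ is a standard Gaussian vector, then $E\max_i\langle t_i,\xi\rangle\ge\kappa_0u\sqrt{\ln m}$.*

In this section $X$ is a finite set, $K=X\times\{-1,1\}$, and the functions $f:X\to\{-1,1\}$ carry the uniform distribution.

The first lemma says that a few linear functionals cannot detect random signs outside a small set. The computation is familiar from the theory of $\ell_1$ embeddings (cf. [5]).

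LEMMA 2.1. *Let $N$ linear functionals on $\mathbf R^K$ and $\tau>0$ be given. There are a set $J\subset X$ with $|J|\le N/\tau$ and a linear map $\Pi:\mathbf R^K\to\mathbf R^K$ with the following properties.*

(i) *Each functional has the same value at $r$ and at $\Pi r$.*

(ii) *Put $s_f(x,a):=af(x)$ for $x\notin J$, and $s_f(x,a):=0$ for $x\in J$. Then, for $\eta>0$,*
$$P\big(\max_j|(\Pi s_f)_j|>\eta\big)\le2|K|e^{-\eta^2/(2\tau)}.$$

Proof. If all the functionals vanish, take $J=\emptyset$ and $\Pi=0$. Otherwise apply Lewis' lemma to their span. Taking traces gives $\sum\lambda_j\le N$. Define
$$J:=\{x\mid\lambda_{x,1}+\lambda_{x,-1}\ge\tau\},\qquad(\Pi r)_j:=\sum_i\lambda_i\langle u_j,u_i\rangle r_i .$$
The functionals depend on $r$ only through $\sum_j\lambda_jr_ju_j$, and this vector is unchanged when $r$ is replaced by $\Pi r$. This proves (i).

For $x\notin J$, the coefficient of $f(x)$ in $(\Pi s_f)_j$ is $\sum_aa\lambda_{x,a}\langle u_j,u_{x,a}\rangle$. By the Cauchy–Schwarz inequality, its square is at most $\tau\sum_a\lambda_{x,a}\langle u_j,u_{x,a}\rangle^2$. These squares add up to at most $\tau$, and Hoeffding's inequality gives (ii). ■

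Next we show that, by choosing between two Gaussian vectors, one can imitate a small shift almost exactly. A related use of two choices appears in [6].

LEMMA 2.2. *Let $d_1,d_{-1}\in\mathbf R^n$ have norms at most $s$, where $0<s\le1/4$. On some probability space there are standard Gaussian vectors $\xi=(\xi_1,\xi_{-1})$ and $\xi'=(\xi'_1,\xi'_{-1})$ in $\mathbf R^{2n}$, and a uniform sign $\sigma$ independent of $\xi'$, such that*
$$P(\xi_\sigma\ne\xi'_\sigma+d_\sigma)\le e^{-1/(36s^2)}.$$

Proof. Put
$$\ell_a:=\exp(\langle d_a,\xi_a\rangle-\|d_a\|^2/2),\qquad q_a:=(1+\ell_a-\ell_{-a})/2 .$$
Let $\bar q_a$ be the projection of $q_a$ on $[0,1]$. Since $\bar q_1+\bar q_{-1}=1$, we can draw a sign $\bar\sigma$ with these probabilities, given $\xi$.

We have $E(q_a\mid\xi_a)=\ell_a/2$. Hence, for bounded measurable $g$,
$$\sum_aE[q_a\,g(a,\xi_a-d_a)]=\tfrac12\sum_aE\,g(a,\xi_a).$$
Therefore the law of $(\bar\sigma,\xi_{\bar\sigma}-d_{\bar\sigma})$ differs in total variation from that of a uniform sign and an independent standard Gaussian vector by at most
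$$\sum_aE|q_a-\bar q_a|=E(|\ell_1-\ell_{-1}|-1)^+\le\sum_aE\big[|\ell_a-1|;\ |\ell_a-1|>\tfrac12\big].\tag{2.1}$$
The event $|\ell_a-1|>1/2$ implies $|\langle d_a,\xi_a\rangle|>1/3$, so its probability is at most $2e^{-1/(18s^2)}$. Also $E(\ell_a-1)^2\le e^{1/16}-1<1/8$. By the Cauchy–Schwarz inequality, (2.1) is at most $e^{-1/(36s^2)}$.

Now obtain $(\sigma,\xi'_\sigma)$ by a maximal coupling, and draw $\xi'_{-\sigma}$ independently. ■

LEMMA 2.3. *Let $G$ be a set of functions $f$ having probability at least $1/2$. For each $f\in G$, let $t^f$ be a vector consisting of blocks $t^f_{x,a}\in\mathbf R^m$, $(x,a)\in K$. Suppose that $t^f_{x,a}=0$ for $a\ne f(x)$, and that $\sum_{x,a}\|t^f_{x,a}\|\ge\zeta>0$. Put $\ell:=1+\log_2|X|$. Then, for a standard Gaussian vector $\xi$ and a universal $\kappa_1>0$,*
$$P\big(\max_{f\in G}\langle t^f,\xi\rangle\ge\kappa_1\zeta\ell^{-3/2}\big)\ge1/30 .$$

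Proof. Fix $f\in G$. Since $\sum_{i\le|X|}1/i\le\ell$, for some $i$ the $i$-th largest block norm is at least $\zeta/(\ell i)$. Round $i$ down to a power $n$ of two. We obtain a set $X_f$ of $n$ states at which
$$\|t^f_{x,f(x)}\|\ge u:=\zeta/(2\ell n).$$
There are at most $\ell$ possible values of $n$. So one value is shared by a subset $G'\subset G$ of probability at least $1/(2\ell)$.

If $f'$ differs from $f\in G'$ at $n/4$ or more states of $X_f$, then $\|t^f-t^{f'}\|\ge u\sqrt n/2$. The remaining $f'$ have probability at most $e^{-n/8}$. Greedy selection in $G'$ therefore gives at least $e^{n/8}/(2\ell)$ vectors with mutual distances at least $u\sqrt n/2$.

Let $W:=\max_{f\in G}\langle t^f,\xi\rangle^+$. If $n\ge16\ln(2\ell)$, Sudakov's inequality gives $EW\ge\kappa_0un/8=\kappa_0\zeta/(16\ell)$. Otherwise $n\le16\ell$, so $\|t^f\|\ge u\sqrt n\ge\zeta/(8\ell^{3/2})$ for $f\in G'$, and we use
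$$EW\ge\max_f\|t^f\|/\sqrt{2\pi}.\tag{2.2}$$
In both cases $EW\ge2\kappa_1\zeta\ell^{-3/2}$, with $\kappa_1$ universal.

By Poincaré's inequality and (2.2), $EW^2\le(1+2\pi)(EW)^2$. The Paley–Zygmund inequality now gives $P(W\ge EW/2)\ge1/(4+8\pi)>1/30$. ■

## 3. The tree problem

Throughout this section we fix an integer $H\ge1$, a number $c\in(0,1]$, and weights $c_0,\dots,c_H\in[c,1]$. With a sufficiently large universal constant $L_0$, put
$$L:=\max\{L_0,\ H\ln(3/c)\},\qquad M:=\lceil L^{10}/c^2\rceil,\qquad\mathscr N:=\prod_{h=1}^H(c_h/c)^2 .$$

DEFINITION 3.1. The **tree problem** has actions $-1$ and $1$. Its states form a rooted tree $X$ of depth $H$. At a state $x$ of depth less than $H$, action $a$ leads to one of $M$ children $(x,a,1),\dots,(x,a,M)$, chosen uniformly. With $K:=X\times\{-1,1\}$, the value of $r\in[-1,1]^K$ is
$$V(r):=\max E\sum_{h=0}^Hc_h\,r(X_h,A_h),$$
where $X_0$ is the root and the maximum is over all policies. Definition 1.1 applies, with $w\equiv1$ and with $V(r)$ in place of $v^*(r)(x_0)$.

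Note that $H\le L$ and $\ln|K|=O(L\ln L)$. Below, $o(1)$ denotes a quantity which tends to zero as $L\to\infty$, uniformly in the other data.

The path to a state $x$ of depth $h$ is written $x_0,a_0,\dots,a_{h-1},x_h=x$. Given a stationary policy $f$, the pair $(x,a)$ is **consistent** with $f$ if $a=f(x)$ and $a_j=f(x_j)$ for all $j<h$.

DEFINITION 3.2. Let $\xi$ be a vector with one block
$$\xi_{x,a}=(Y_{x,a},Z_{(x,a,1)},\dots,Z_{(x,a,M)})\in\mathbf R^{M+1}$$
for each pair $(x,a)$ of depth less than $H$. Put $Z:=0$ at the root. For $x$ of depth $h$, define
$$\Gamma\xi(x,a):=\begin{cases}Z_x-(c/c_h)\,Y_{x,a}&\text{if }h<H,\\[2pt] Z_x+(c/c_H)\sum_{j<H}Y_{x_j,a_j}&\text{if }h=H.\end{cases}$$
The **bonus** $b$ is the reward function equal to $c/c_H$ at the leaves and to zero elsewhere.

Under every policy the bonus is worth $c$. The terms $Y$ are payments which are refunded at the leaf, so along every path
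$$\sum_{h=0}^Hc_h\,\Gamma\xi(x_h,a_h)=\sum_{h=1}^Hc_hZ_{x_h}.\tag{3.1}$$
Observe also that, if $(x,a)$ is consistent with $f$, then $\Gamma\xi(x,a)$ involves only blocks of the form $\xi_{y,f(y)}$.

The next lemma explains the number $\mathscr N$. On that many leaves, the bonus can be reproduced by a shift which is bounded in every block.

LEMMA 3.1. *Let $J\subset X$ contain at most $\mathscr N$ leaves. There is a vector $d$ such that $\|d_{x,a}\|\le\sqrt2$ for every block, and $\Gamma d(x,a)\ge b(x,a)$ whenever $x\in J$.*

Proof. Let $n(x)$ be the number of leaves in $J$ which are equal to $x$ or descend from it. Call a state $x$ of depth $h\ge1$ **heavy** if $n(x)>0$ and
$$n(x)\ge(c/c_h)^2\,n(\text{parent of }x).$$
A state of depth $h-1$ has at most $(c_h/c)^2$ heavy children. The path to a leaf $x\in J$ contains a heavy state, since otherwise $1=n(x)<n(\text{root})/\mathscr N\le1$.

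Define $d$ as follows. At a heavy state $x$ of depth $h$ take $Z_x=c/c_h$ and, if $h<H$, take $Y_{x,1}=Y_{x,-1}=1$. All other coordinates are zero.

Each block has squared norm at most $1+1$. The function $\Gamma d$ vanishes off the leaves. At a leaf it equals $c/c_H$ times the number of heavy states on the path. ■

THEOREM 3.1. *Let $\Phi$ be a scheme for the tree problem. Suppose that either*

(i) *$\Phi\in\mathscr P_N$ and $N\le c^2L^{-12}\mathscr N$, or*

(ii) *$\Phi\in\mathscr C_N$ and $N\le\mathscr N/200$.*

*Then $e(\Phi)\ge cL^{-4}/600$.*

Proof. Put $\delta:=cL^{-4}$ and $\eta:=cL^{-5}$, and suppose that $e(\Phi)<\delta/600$.

Call $\xi$ **regular** if $|L^{-2}\Gamma\xi|\le1/8$ everywhere and, in each block, the mean of the $M$ coordinates $Z$ has absolute value at most $L/\sqrt M$. If $\xi$ is standard Gaussian, each $\Gamma\xi(x,a)$ has variance at most $H+1\le2L$. So $\xi$ fails to be regular with probability at most
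$$2|K|\big(e^{-L^3/256}+e^{-L^2/2}\big)=o(1).$$
For regular $\xi$, (3.1) shows that the value of any policy under the rewards $L^{-2}\Gamma\xi$ has absolute value at most $L^{-2}HL/\sqrt M\le\eta$.

Let $\xi$ and $\xi'$ be standard Gaussian, and let $f$ be a uniformly distributed stationary policy independent of $\xi'$. Define four reward functions:
$$r^-:=L^{-2}\Gamma\xi+\eta,\qquad r_0:=-b/2,$$
$$r^+:=L^{-2}\Gamma\xi'+L^{-3}b\quad\text{and}\quad r_f:=0\qquad\text{at pairs consistent with }f,$$
$$r^+:=r_f:=-3/4\qquad\text{at all other pairs.}$$
If $\xi$ is not regular, replace $r^-$ by zero; do likewise for $\xi'$ and $r^+$. In the regular case,
$$V(r^-)\le(H+2)\eta\le2\delta,\qquad V(r^+)\ge cL^{-3}-\eta\ge(L-1)\delta,\tag{3.2}$$
where the second bound is obtained by following $f$. Moreover, $V(r_0)=-c/2$ and $V(r_f)=0$.

We use $r^+,r^-$ in case (i), and $r_0,r_f,r^-$ in case (ii). Say that $\Phi_\omega$ **fails** at $r$ if $|\Phi_\omega(r)-V(r)|>\delta$. For fixed $\omega$, add the probabilities of failure at the functions used. In case (ii), add also the probability that $|I(\omega,r_f)|>200N$. By Markov's inequality, the mean of this sum over $\omega$ is less than $3/600+1/200=1/100$.

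Fix an $\omega$ for which the sum is less than $1/100$, and write $\Phi$ for $\Phi_\omega$. Only the separate laws of the reward functions have been used, so we are free to couple them.

*Case* (i). Apply Lemma 2.1 with $\tau:=c^2L^{-12}=\eta^2/L^2$. It gives $\Pi$ and a set $J$ with $|J|\le\mathscr N$. Let $d$ be the vector that Lemma 3.1 assigns to $J$.

Apply Lemma 2.2 independently at each state $x$ which is not a leaf, with shifts $d_{x,a}/L$, and let $f(x)$ be the resulting sign. At the leaves draw $f$ independently. This constructs $\xi$ and $(f,\xi')$ with the required laws. Outside an event of probability $|K|e^{-L^2/72}=o(1)$,
$$\xi_{x,f(x)}=\xi'_{x,f(x)}+d_{x,f(x)}/L\qquad\text{for every }x\text{ which is not a leaf.}\tag{3.3}$$
With probability $1-o(1)$, (3.3) holds, $\xi$ and $\xi'$ are regular, and $|\Pi s_f|\le\eta$ everywhere. We work on this event.

Define $q(x,a):=r^+(x,a)$ for $x\in J$, and $q(x,a):=-1/4$ for $x\notin J$. Since $r^+\le1/4$, and $r^+(x,a)=-3/4$ when $a\ne f(x)$, we have
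$$r^+\le q+s_f/2 .$$
We also have $q\le L^{-2}\Gamma\xi$. Indeed, at a consistent pair with $x\in J$, (3.3) and Lemma 3.1 give
$$L^{-2}\Gamma\xi=L^{-2}\Gamma\xi'+L^{-3}\Gamma d\ge r^+ ,$$
while at every other pair $q\le-1/4\le L^{-2}\Gamma\xi$. By monotonicity and Lemma 2.1 (i),
$$\Phi(r^+)\le\Phi(q+s_f/2)=\Phi(q+\Pi s_f/2)\le\Phi(r^-),$$
where all the arguments lie in $[-1,1]^K$.

In view of (3.2), $\Phi$ fails at $r^+$ or at $r^-$. This happens with probability $1-o(1)$, a contradiction.

*Case* (ii). Here $\Phi$ does not fail at the nonrandom function $r_0$. Let $G$ be the set of $f$ such that $\Phi(r_f)\ge-\delta$ and $|I(\omega,r_f)|\le\mathscr N$. Its probability exceeds $1/2$.

Fix $f\in G$ and put $I:=I(\omega,r_f)$. Let $\Psi(r)$ be the value of $\Phi$ at the function equal to $r$ on $I$ and to $-1$ elsewhere. Then $\Psi$ is convex and monotone, $\Psi\le\Phi$, and $\Psi(r_f)\ge\Phi(r_f)$. At the interior point $r_f$ it has a subgradient $z\ge0$ supported on $I$. Thus
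$$\Phi(r)\ge-\delta+\langle z,r-r_f\rangle .$$
Let $z^f$ be the restriction of $z$ to the pairs consistent with $f$. By the definition of $r_f$,
$$\Phi(r)\ge-\delta+\langle z^f,r\rangle\qquad\text{whenever }r\ge-3/4.\tag{3.4}$$
Taking $r=r_0$ gives $\langle z^f,b\rangle\ge c-4\delta\ge c/2$.

Define $t^f$ by $\langle t^f,\xi\rangle=\langle z^f,\Gamma\xi\rangle$ for all $\xi$. Its blocks with $a\ne f(x)$ vanish. Apply Lemma 3.1 to the set of states occurring in $I$. We obtain
$$\sqrt2\sum_{x,a}\|t^f_{x,a}\|\ge\langle t^f,d\rangle=\langle z^f,\Gamma d\rangle\ge\langle z^f,b\rangle\ge c/2 .$$

Now use Lemma 2.3, with $\zeta=c/3$ and $\ell=O(L\ln L)$. With probability at least $1/30-o(1)$, the vector $\xi$ is regular and $\max_{f\in G}\langle t^f,\xi\rangle\ge5cL^{-2}$. On this event (3.4) gives $\Phi(r^-)\ge4\delta$, so $\Phi$ fails at $r^-$ by (3.2). This contradicts the choice of $\omega$. ■

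## 4. Solution to problem (A)

THEOREM 4.1. *Suppose that Assumption 1.1 holds. For every $N\ge2$ there is a scheme $\Phi\in\mathscr P_N\cap\mathscr C_N$ with*
$$e(\Phi)\le C(\ln N)^{1/2}\,\mathscr E_N ,$$
*where $C$ depends only on $k$ and $\gamma$.*

Proof. We use Remark 2.1 and follow [10]. Build a random tree of depth $H$ rooted at $x_0$. For each node of depth $h-1$ and each action, draw $m_h:=\lceil\gamma^{-2(H-h)}\rceil$ independent successors. Give a node $x$ of depth $H$ the value $\max_ar(x,a)$. Give any other node the value
$$\max_a\,[r(x,a)+\gamma\cdot(\text{mean of the values of its successors under }a)].$$
Let $\Phi(r)$ be the value of the root. It is monotone and convex, and all the values are bounded by $B$.

Let $\varepsilon_h$ be the supremum, over states, of the mean absolute error at a node of depth $h$. Then $\varepsilon_H\le B$. Each sample mean of values at depth $h$ has bias at most $\varepsilon_h$ and variance at most $B^2/m_h$. Hence
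$$\varepsilon_{h-1}\le\gamma\varepsilon_h+\gamma B\sqrt{k/m_h},\qquad\text{and so}\qquad\varepsilon_0\le B\gamma^H(1+H\sqrt k).$$

The rewards used are selected independently of $r$. Their number is at most
$$k(H+1)(2k)^H\gamma^{-H(H-1)}\le\gamma^{-(H+H_0)^2},$$
for an integer $H_0$ depending only on $k$ and $\gamma$. Take $H:=\lfloor\sqrt{\ln N/\ln(1/\gamma)}\rfloor-H_0$. If this is negative, take $\Phi=0$ and enlarge $C$. ■

THEOREM 4.2. *Let $0<\beta<1$ and $\alpha\ge1$ satisfy $\gamma=\alpha\beta<1$. There is a denumerable model with two actions, satisfying Assumption 1.1, such that for all sufficiently large $N$ and every $\Phi\in\mathscr P_N\cup\mathscr C_N$,*
$$e(\Phi)\ge C'(\ln N)^{-5}\,\mathscr E_N .$$
*Here $C'>0$ depends only on $\gamma$. If $\alpha=1$, the model has $w\equiv1$.*

Proof. For each $H\ge1$ take the tree of Definition 3.1 with $c_h=\gamma^h$ and $c=\gamma^H$. Add an initial state $x_0$, from which both actions lead to the root of the $H$-th tree with probability $1/(H(H+1))$. All leaves lead to an absorbing state. Put $w:=\alpha^{h+1}$ at depth $h$ of each tree, and $w:=1$ at the two added states. Then Assumption 1.1 holds.

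Given a reward function $r$ for the $H$-th tree, let $\tilde r$ equal $wr$ on that tree and zero elsewhere. Then
$$v^*(\tilde r)(x_0)=\frac{\gamma}{H(H+1)}V(r).$$
Consequently $r\mapsto H(H+1)\Phi(\tilde r)/\gamma$ is a scheme for the tree problem. It belongs to the same class as $\Phi$, and its error is at most $H(H+1)e(\Phi)/\gamma$.

Take $H:=\lceil\sqrt{\ln N/\ln(1/\gamma)}\rceil+2$, so that $N\le\gamma^{-(H-2)^2}$. Here $\mathscr N=\gamma^{-H(H-1)}$ and $L=O(H^2)$. Hence
$$c^2L^{-12}\mathscr N/N\ge\gamma^{-(H-4)}L^{-12}\ge1$$
for large $N$, and both size conditions of Theorem 3.1 hold. That theorem gives
$$e(\Phi)\ge\frac{\gamma^{H+1}}{600\,H(H+1)L^4}.$$
The result follows, since $\gamma^H\ge\gamma^3\mathscr E_N$ and $H^2=O(\ln N)$. ■

REMARK 4.1. These results also have a meaning for deterministic schemes in $\mathscr P_N$. The lower bound was obtained by averaging over reward functions whose laws do not depend on the scheme. So it holds, up to a constant factor, for the mean error under a prior on $\Theta$ which depends on $N$. Conversely, for any prior on $\Theta$, Fubini's theorem gives one realization of the tree in Theorem 4.1 whose mean error satisfies the upper bound.

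## 5. Solution to problem (B)

A mean depends on every one of its terms. We replace it by an iterated median of three, for which most terms need only be known roughly. Iterated medians are studied in [14], and their amplification property is of the kind used by Valiant [18]. The use of many coarse and few fine evaluations is the principle of multilevel methods (cf. [1]).

Let $F$ be a random variable with $|F|\le B$ and mean $m$. Let $U$ be uniform on $[-3B,3B]$ and independent of $F$. Give the $3^n$ leaves of a complete ternary tree independent copies of $F+U$. Give every other node $\nu$ the median $W_\nu$ of the values of its three children.

We call this a **median tree** of height $n$. We denote its root value by $W$, and put $\Delta_n:=B(2/3)^n$. A leaf is **$g$-critical** if the values of all its ancestors are within $g$ of its own.

LEMMA 5.1. (i) $E(W-m)^2\le(15\Delta_n)^2$.

(ii) *Let $n\ge1$. Given its own copy of $F$, a leaf is $g$-critical with probability at most $C_0\,3^{-n}(1+g/\Delta_n)^3$, where $C_0$ is universal.*

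Proof. Let $G_l$ be the distribution function of a node of height $l$. Then $G_{l+1}=\psi(G_l)$, where $\psi(q)=3q^2-2q^3$. Also $G_0(m+t)=1/2+t/(6B)$ for $|t|\le B$.

(i) Write $\operatorname{logit}q:=\ln(q/(1-q))$. For $q=(1+s)/2\ge1/2$,
$$\operatorname{logit}\psi(q)=4\operatorname{artanh}s-2\operatorname{artanh}(s/2)\ge3\operatorname{artanh}s=\tfrac32\operatorname{logit}q .$$
For $0\le t\le5B$ we have $G_0(m+t)\ge1/2+t/(30B)$, so $\operatorname{logit}G_0(m+t)\ge2t/(15B)$. The lower tail is treated in the same way, and $|W-m|\le5B$. Thus
$$P(|W-m|>t)\le2e^{-2t/(15\Delta_n)},\qquad t\ge0,$$
and integration gives (i).

(ii) Let the leaf have value $y$. At each height $l<n$, the node on its path has two siblings. All these sibling values are independent of each other and of the leaf. A median of three numbers lies between any two of them. So, if the leaf is $g$-critical, the two siblings at height $l$ are neither both above $y+g$ nor both below $y-g$. Let $q_l(y)$ be the probability of this last event.

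Since $\psi'\le3/2$, we have $p_l:=G_l(y+g)-G_l(y-g)\le g/(3\Delta_l)$. Hence
$$q_l(y)\le1-\tfrac12(1-p_l)^2\le\tfrac12\min\{2,\,1+g/\Delta_l\}.$$
The factors $1+g/\Delta_l$ with $\Delta_l\ge g$ have product at most $e^3$. At most $\log_{3/2}(1+g/\Delta_n)$ indices $l<n$ have $\Delta_l<g$. Therefore
$$\prod_{l\le n-2}q_l(y)\le2^{1-n}e^3(1+g/\Delta_n)^2 .$$
If $W'$ has law $G_{n-1}$, then $q_{n-1}(y)\le2P(|W'-m|\ge|y-m|-g)$. By (i),
$$\int q_{n-1}(y)\,dy\le4(g+23\Delta_n).$$
Given $F$, the value $y$ has density at most $1/(6B)$. Multiplying these bounds proves (ii), since $2^{-n}\Delta_n=3^{-n}B$. ■

LEMMA 5.2. *Let $g_1,\dots,g_Q>0$ satisfy $g_{j+1}\le g_j/4$. Suppose that at stage $j$ we may request the value of any leaf with error at most $g_j$, and that the answers at stage $Q$ are exact. Then $W$ can be computed exactly in such a way that every leaf requested at a stage $j\ge2$ is $12g_{j-1}$-critical.*

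Proof. Some nodes will be **frozen** at $+\infty$ or $-\infty$, and their descendants discarded. At stage $j$, request every remaining leaf which is not frozen. Take medians upwards, obtaining values $\tilde W_\nu$ and a root value $\tilde W$. Then freeze at $+\infty$ the nodes with $\tilde W_\nu>\tilde W+4g_j$, and at $-\infty$ those with $\tilde W_\nu<\tilde W-4g_j$.

Let $W^j_\nu$ be the values computed from the exact leaves and the nodes frozen up to stage $j$, so that $W^0_\nu=W_\nu$. Let $P_j$ be the projection on $[W-2g_j,W+2g_j]$, and let $P_0$ be the identity. We claim that, for all remaining nodes,
$$P_jW^j_\nu=P_jW_\nu .\tag{5.1}$$

Suppose that this holds for $j-1$. Then $W^{j-1}$ equals $W$ at the root. At stage $j$, each $\tilde W_\nu$ is within $g_j$ of $W^{j-1}_\nu$, or both equal the same infinity. So a node frozen now at $+\infty$ has $W^{j-1}_\nu>W+2g_j$, and similarly for $-\infty$. Since $P_j=P_jP_{j-1}$, (5.1) holds at every frozen node. It then holds at the other nodes, because $P_j$ commutes with medians.

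A node surviving stage $j$ has $|W^{j-1}_\nu-W|\le6g_j$. For $j\ge2$ this is less than $2g_{j-1}$, so (5.1) for $j-1$ gives $W^{j-1}_\nu=W_\nu$; for $j=1$ that equality is trivial. Thus a leaf requested at stage $j+1$, and all its ancestors, have values within $6g_j$ of $W$. Such a leaf is $12g_j$-critical.

Finally, at stage $Q$ the answers are exact, so $\tilde W=W$. ■

DEFINITION 5.1 (The median value iteration scheme). Normalize the model as in Remark 2.1. Put $\theta:=(1-\gamma)/2$, $\rho:=\gamma+\theta$, $\lambda:=4/\rho^2$ and
$$g_{h,j}:=B\rho^h\lambda^{h-j}/\theta .$$
For $h\ge1$, let $n_h$ be the least positive integer with $15\sqrt k\,\Delta_{n_h}\le\theta B\rho^{h-1}/2$. Starting from $v_0(x):=0$, define random variables $u_h(x)$ and $v_h(x)$ as follows.

(i) For each $a\in A(x)$, form a median tree of height $n_h$ in which $F$ is $v_{h-1}(y)$, with $y$ drawn from $p(x,\cdot,a)$. Each leaf has its own independent $y$ and its own independent copy of the construction. If $W(x,a)$ is the root value, put
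$$u_h(x):=\max_a\,[r(x,a)+\gamma W(x,a)].$$

(ii) Take independent copies of $u_1(x),\dots,u_h(x)$. Let $\chi_0$ be the projection on $[-B,B]$. For $1\le j<h$, let $\chi_j$ be the projection on $[u_j(x)-g_{h,j},\,u_j(x)+g_{h,j}]$. Put
$$v_h(x):=\chi_0\chi_1\cdots\chi_{h-1}(u_h(x)).$$

THEOREM 5.1. *Suppose that Assumption 1.1 holds. There are $C,s>0$, depending only on $k$ and $\gamma$, with the following property. For every $N\ge1$ there is a monotone scheme $\Phi$ with $e(\Phi)\le CN^{-s}$ which, for every $r\in\Theta$, can be evaluated exactly by a sequential procedure reading at most $N$ rewards on average.*

Proof. We take $\Phi=v_h(x_0)$ for a suitable $h$.

*Monotonicity.* The random states and the variables $U$ do not depend on $r$. Maxima and medians are monotone, and $\chi_j(y)$ is the median of $u_j-g_{h,j}$, $y$ and $u_j+g_{h,j}$. By induction, $u_h$ and $v_h$ are monotone in $r$.

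*Error.* We prove by induction that, for all $x$,
$$E|v_h(x)-v^*(x)|\le B\rho^h .\tag{5.2}$$
This is clear for $h=0$. From (5.2) for $h-1$, the optimality equation and Lemma 5.1 (i),
$$\big(E|u_h(x)-v^*(x)|^2\big)^{1/2}\le\gamma B\rho^{h-1}+15\sqrt k\,\Delta_{n_h}\le(\gamma+\theta/2)B\rho^{h-1}\le B\rho^h .$$
Projection on an interval increases the distance to $v^*(x)$ by at most the distance from $v^*(x)$ to that interval. For $\chi_0$ this is zero. For $\chi_j$ its mean is
$$E\big(|u_j(x)-v^*(x)|-g_{h,j}\big)^+\le\frac{B^2\rho^{2j}}{4g_{h,j}}=\frac{\theta B\rho^h}{4^{h-j+1}} .$$
These terms add up to at most $\theta B\rho^h/12$, and (5.2) follows.

*Cost.* Let $T_h$ be the supremum, over $x$ and $r$, of the expected number of rewards read in computing $u_h(x)$ by the procedure below. Clearly $T_1\le k$.

For $h\ge2$, evaluate each median tree by Lemma 5.2, with $Q=h-1$ and $g_j=g_{h-1,j}$. To answer a request at stage $j$ for a leaf with state $y$, compute its $u_j(y)$ recursively and return
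$$\chi_0\cdots\chi_{j-1}(u_j(y))+U .$$
These projections are known from the earlier stages. They are nonexpansive, so the error is at most $g_j$, and it is zero when $j=h-1$.

The cost of an answer is independent of that leaf's $U$ and of all the other leaves. By Lemmas 5.1 (ii) and 5.2, a stage $j\ge2$ therefore has expected cost at most
$$C_0\,(1+12g_{h-1,j-1}/\Delta_{n_h})^3\,T_j .$$
Stage 1 costs at most $3^{n_h}T_1\le(B/\Delta_{n_h})^3T_1$. By the minimality of $n_h$, the ratio $B\rho^h/\Delta_{n_h}$ is bounded in terms of $k$ and $\gamma$. Hence, for some $C_1=C_1(k,\gamma)$,
$$T_h\le k+C_1\sum_{j=1}^{h-1}\lambda^{3(h-j)}T_j .$$
Induction gives $T_h\le\Lambda^h$, where $\Lambda:=\max\{2k,(1+2C_1)\lambda^3\}$.

So $v_h(x_0)$ has expected cost at most $T_1+\dots+T_h\le2\Lambda^h$. Take the largest $h$ with $2\Lambda^h\le N$, or $h=0$ if there is none. Then (5.2) gives the result, with $s=\ln(1/\rho)/\ln\Lambda$. ■

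## 6. Concluding remarks

For monotone schemes, either selection in advance or convexity forces the rate $\mathscr E_N$ in the worst case. Neither restriction can simply be deleted from its class, by Theorem 5.1. Nor can monotonicity be deleted from the definition of $\mathscr P_N$, by [1]. The obstacle comes from the control: with one action, $v^*(r)(x_0)$ is a single linear functional of $r$.

Theorem 3.1 also applies to a fixed finite horizon. Take all $c_h=1$ and let $c\to0$. With $H$ random transitions and two actions, accuracy $\varepsilon$ then requires, up to logarithmic factors, $N\ge\varepsilon^{-2H}$ in $\mathscr C_N$ and $N\ge\varepsilon^{-2H+2}$ in $\mathscr P_N$. So the growth of sampled trees noted in [16] cannot be avoided, in the worst case, by better sampling rules, nonnegative weights or recombination chosen independently of the rewards.

The lower bounds concern the value, the worst model, and a parameter ranging over all of $\Theta$. They do not exclude better rates for structured models or small parameter sets. They give no bound on the loss of a policy derived from an approximation.

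Three questions remain open: the exact power of $\ln N$ between Theorems 4.1 and 4.2, the best exponent $s$ in Theorem 5.1, and whether convexity without monotonicity already forces the barrier.
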